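# Nonparametric regression with parametric help: a proof by secant lines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee, Mammen, Nielsen and Park (2020) showed that a local linear smoother with a profiled parametric component behaves, up to a uniform error $o_P(b^2)$, as if the bias-optimal parameter were known. We give a short and self-contained proof. It rests on Jacobi's representation of a least squares line as an average of secants, which bounds the bias for every design. No uniform convergence of kernel averages and no boundary expansion is needed. We keep the original assumptions: a positive continuous design density on a compact interval, continuous error variance, two continuous derivatives, a compactly supported kernel with mass on both sides of zero, and a profiling bandwidth with $h\to0$ and $nh^4\to\infty$. Two requirements that the original proof uses tacitly are made explicit and shown to be necessary. The estimator must be defined at the points considered, and the bias constant of the kernel must be nonzero, as it is for every symmetric kernel.

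**AMS 2000 subject classifications:** 62G08, 62G20.

**Keywords and phrases:** Local linear estimation, profiling, bias reduction, Jacobi's formula, interpolation.

## 1. Introduction

We give a simpler proof of the main result of Lee, Mammen, Nielsen and Park [9]. Let $X$ take values in a compact interval $I$, and let $m=\mathrm E(Y|X=\cdot)$. Suppose that $m$ and a chosen function $g$ belong to $C^2(I)$, with $\mathrm E\,g''(X)^2>0$. Put

$$
\theta_0=\frac{\mathrm E\,g''(X)m''(X)}{\mathrm E\,g''(X)^2},\qquad m_0=m-\theta_0g,\qquad\text{so that}\qquad \mathrm E\,g''(X)m_0''(X)=0. \tag{1.1}
$$

The leading bias of a local linear smoother is proportional to the second derivative of its target, and (1.1) gives $\mathrm E\,m_0''(X)^2\le \mathrm E\,m''(X)^2$. It therefore pays to subtract $\theta_0g$ before smoothing and to add it back afterwards. The main result of [9], their Corollary 1, says that this gain survives when $\theta_0$ is estimated by profile least squares. It is obtained by combining their Propositions 1 and 2.

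Smoothing from a parametric start was studied earlier in [6, 5, 4], among others, and profiling in [11, 10]. The target (1.1) and the results reproved here are due to [9], which contains the only proof we know of. That proof quotes from kernel smoothing theory a bias expansion that is uniform over $I$. It also uses the uniform convergence of the local design moments, a separate calculation on the boundary strips, and a supremum bound for the transposed smoother.

We replace this apparatus by one observation: a local linear fit is a weighted average of the lines through pairs of observations in the window. For $\eta\in C^2(I)$ and bandwidth $b$, each such line misses $\eta$ at the centre of the window by at most $b^2\|\eta''\|_\infty/2$. Hence so does the fit, whatever the design and however close the window is to the boundary. Proposition 1 of [9] then becomes a deterministic inequality. For their Proposition 2, the same bound lets us use bounded convergence, so the bias has to be identified at only one design point, which is almost surely interior. The noise is handled by a binomial count and a second moment.

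The secant representation goes back to Jacobi [8]; see Berman [1], and Chang, Deng and Floater [2] for weighted polynomial fits. We claim no novelty for it or for the approximation bound it implies. From [9] we keep the elementary algebra, namely the error decomposition and the splitting of the profile estimator into a bias part and a noise part. Averaging over the evaluation point, instead of taking a supremum, is familiar from Stone [12]. Bounding smoother weights through the spread of the local design is also standard; see [13, Section 1.6]. What is new is the resulting proof, which calls on no result from kernel smoothing theory.

Section 2 states the results. Section 3 shows by examples that the two tacit requirements cannot be dropped, and Section 4 records some extensions. The proof of the main result occupies Appendices A.1 and A.2.

## 2. Methodology and theory

Given a kernel $K$, a bandwidth $b$ and a point $x\in I$, write

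$$
u_j=\frac{X_j-x}{b},\qquad t_j=\frac{K(u_j)}{nb},\qquad \hat\mu_r=\sum_{j=1}^n t_ju_j^r,\qquad D=\hat\mu_0\hat\mu_2-\hat\mu_1^2 .
$$

The local linear smoother of responses $Z_1,\dots,Z_n$ is

$$
\mathcal S_bZ(x)=\sum_{j=1}^n s_jZ_j,\qquad s_j=\frac{t_j(\hat\mu_2-\hat\mu_1u_j)}{D}.
$$

Its domain is $I_b=\{x\in I:D>0\}$. For a function $\eta$, we write $\mathcal S_b\eta$ for the smoother applied to $Z_j=\eta(X_j)$.

For an estimator $\hat\theta$ of $\theta_0$, the regression estimator of [9] is

$$
\hat m=\hat\theta g+\mathcal S_b(Y-\hat\theta g(X)).
$$

With $\varepsilon=Y-m(X)$, the quantity to be bounded is

$$
\rho=(\hat m-m)-(\mathcal S_b\varepsilon+\mathcal S_bm_0-m_0). \tag{2.1}
$$

The second bracket is the error that would be made if $\theta_0$ were known. The assumptions are those of [9], with the same numbering.

- **(A1)** The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$. The variable $X$ takes values in $I=[a_L,a_U]$, where it has a continuous positive density $f$. Also $\mathrm E(\varepsilon|X)=0$, and $\sigma^2=\mathrm{Var}(\varepsilon|X=\cdot)$ is continuous on $I$.
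- **(A2)** $g,m\in C^2(I)$ and $\mathrm E\,g''(X)^2>0$.
- **(A3)** $K$ is a probability density that vanishes outside $[-1,1]$ and has positive mass on each side of zero.
- **(A4)** $b\to0$ and $nb\to\infty$.

The two-sidedness in (A3) is how [9, Appendix A.1] reads its support condition. We do not require $K$ to be continuous, bounded or symmetric.

**Proposition 1.** *Assume (A1)–(A3). For every sample, every $b>0$ and every value of $\hat\theta$,*

$$
|\rho(x)|\le\tfrac12\,b^2\,|\hat\theta-\theta_0|\,\|g''\|_\infty\qquad\text{for all }x\in I_b .
$$

*In particular, if $\hat\theta\to\theta_0$ in probability, then $\rho=o_P(b^2)$ uniformly on $I_b$.*

The profile estimator, with a second bandwidth $h$, is

$$
\hat\theta_h=\arg\min_\theta\sum_{i=1}^n\big[Y_i-\theta g(X_i)-\mathcal S_h(Y-\theta g(X))(X_i)\big]^2 .
$$

Let $\mu_r=\int u^rK(u)\,du$, and let

$$
\kappa=\frac{\mu_2^2-\mu_1\mu_3}{\mu_2-\mu_1^2}
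$$

be the interior bias constant of the smoother. We use two further conditions.

- **(A5)** $h\to0$ and $nh^4\to\infty$.
- **(K)** $\kappa\ne0$.

Condition (K) is not listed in [9], but the proof there uses the stronger identity $\kappa=\mu_2$, in the form $c(x;h)=\mu_2$ at interior points. That identity holds whenever $\mu_1=0$.

**Proposition 2.** *Assume (A1)–(A3), (A5) and (K). Then $\hat\theta_h$ exists and is unique with probability tending to one, and $\hat\theta_h\to\theta_0$ in probability.*

The two propositions together give the main result of [9].

**Corollary 1.** *Assume (A1)–(A5) and (K), and take $\hat\theta=\hat\theta_h$. Then*

$$
\hat m(x)-m(x)=\mathcal S_b\varepsilon(x)+\mathcal S_bm_0(x)-m_0(x)+o_P(b^2),
$$

*uniformly over all $x\in[a_L,a_U]$ at which $\hat m$ is defined, that is, over $I_b$.*

**Remark 1.** Whenever $\hat m$ is defined on the whole interval, as the formulation in [9] presupposes, the expansion is uniform on $[a_L,a_U]$, endpoints included. Condition (A4) is kept only for comparison, since Proposition 1 holds for every $b$.

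## 3. Examples

The first example concerns the domain $I_b$. Let $X$ be uniform on $[0,1]$ and let $b=n^{-1}\sqrt{\log n}$, so that (A4) holds. The largest gap between design points is asymptotic to $n^{-1}\log n$ in probability; see [3]. With probability tending to one, some windows are therefore empty, and $\hat m$ is undefined at their centres. Under (A4), uniformity can thus only refer to $I_b$.

The second example concerns (K). The kernel

$$
K(u)=\tfrac12\Big(1+\tfrac{2\sqrt2}{3}\,\mathrm{sign}(u)\Big),\qquad |u|\le1,
$$

satisfies (A3) and has $\mu_1\mu_3=1/9=\mu_2^2$, so $\kappa=0$. The next proposition shows that the result fails for every such kernel.

**Proposition 3.** *Let $K$ satisfy (A3) with $\kappa=0$. There are a law of $(X,Y)$, a function $g$ and a bandwidth sequence $h$, satisfying (A1), (A2) and (A5), for which $\hat\theta_h\to0\neq\theta_0$ in probability. Moreover, with $\hat\theta=\hat\theta_h$ and any $b$ satisfying (A4), $b^{-2}\rho(a_L)$ converges in probability to a nonzero constant.*

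Thus Corollary 1 covers exactly those kernels in (A3) for which the assertion is true.

## 4. Extensions

Consider first a nonlinear family $g(\theta,\cdot)$, $\theta\in\Theta\subset\mathbb R$, and a point $\theta_0\in\Theta$. Put $m_0=m-g(\theta_0,\cdot)$ and $\hat m=g(\hat\theta,\cdot)+\mathcal S_b(Y-g(\hat\theta,X))$, and define $\rho$ by (2.1). The following contains Proposition 3 of [9].

**Proposition 4.** *Assume (A1) and (A3). Suppose that $g(\theta,\cdot)\in C^2(I)$ for each $\theta$, and that its second derivative $g''(\theta,x)$ in $x$ is continuous on $\Theta\times I$. If $\hat\theta\in\Theta$ and $\hat\theta\to\theta_0$ in probability, then $\rho=o_P(b^2)$ uniformly on $I_b$.*

The consistency of profiling in nonlinear families, Proposition 4 of [9], is a separate extension. It calls for a noise bound that is uniform in $\theta$, and we do not treat it.

Next consider a linear family $\boldsymbol\theta^\top\mathbf g$, where $g_1,\dots,g_d\in C^2(I)$ and $G=\mathrm E\,\mathbf g''(X)\mathbf g''(X)^\top$ is invertible. Let $\boldsymbol\theta_0=G^{-1}\mathrm E\,\mathbf g''(X)m''(X)$. Propositions 1 and 2, and hence Corollary 1, carry over with the same proofs. The bound in Proposition 1 becomes a sum over the $d$ coordinates. In (A.6) below, division is replaced by inversion of the matrix with entries $\langle Rg_k,Rg_l\rangle_n$, and (A.4) and (A.5) apply entry by entry.

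## Appendix

### A.1. Proof of Proposition 1

Fix $x\in I_b$. Multiplying out the definitions gives

$$
D=\sum_{j<l}t_jt_l(u_l-u_j)^2,\qquad s_j=\frac{t_j}{D}\sum_l t_lu_l(u_l-u_j). \tag{A.1}
$$

The numbers $p_{jl}=t_jt_l(u_l-u_j)^2/D$, $j<l$, are therefore nonnegative and sum to one. Collecting the terms of $\sum_js_jZ_j$ in pairs, we obtain Jacobi's formula

$$
\mathcal S_bZ(x)=\sum p_{jl}\,\frac{u_lZ_j-u_jZ_l}{u_l-u_j}.
$$

The sum runs over the pairs with $p_{jl}>0$, for which $u_j\ne u_l$ and $|u_j|,|u_l|\le1$. The fraction is the value at $x$ of the line through $(X_j,Z_j)$ and $(X_l,Z_l)$.

Let $Z_j=\eta(X_j)$ with $\eta\in C^2(I)$. By the remainder formula for linear interpolation, the fraction equals $\eta(x)-\frac12b^2u_ju_l\,\eta''(\xi_{jl})$ for some $\xi_{jl}$ in the smallest interval containing $x$, $X_j$ and $X_l$. This holds whether or not $x$ lies between $X_j$ and $X_l$. Hence

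$$
R_b\eta(x):=\frac{2}{b^2}\big(\mathcal S_b\eta(x)-\eta(x)\big)=-\sum p_{jl}\,u_ju_l\,\eta''(\xi_{jl}),\qquad |\xi_{jl}-x|\le b, \tag{A.2}
$$

and in particular

$$
|R_b\eta(x)|\le\|\eta''\|_\infty. \tag{A.3}
$$

By linearity of the smoother, $\rho=-\frac12b^2(\hat\theta-\theta_0)R_bg$. The proposition follows from (A.3). □

### A.2. Proof of Proposition 2

Write $R=R_h$, and set $R\eta=\mathcal S_h\varepsilon=0$ outside $I_h$. Let $\langle\cdot,\cdot\rangle_n$ denote the average of products over the $n$ design points. We show below that, with probability tending to one, all $X_i$ lie in $I_h$, and that for all $\eta,\zeta\in C^2(I)$,

$$
\langle R\eta,R\zeta\rangle_n\to\kappa^2\,\mathrm E\,\eta''(X)\zeta''(X)\quad\text{in probability}, \tag{A.4}
$$

$$
\langle R\eta,\mathcal S_h\varepsilon-\varepsilon\rangle_n=O_P(n^{-1/2}). \tag{A.5}
$$

These facts suffice. The residual vector in the definition of $\hat\theta_h$ is $\varepsilon-\mathcal S_h\varepsilon-\frac12h^2Rm_0+\frac12h^2(\theta-\theta_0)Rg$. So, whenever $\langle Rg,Rg\rangle_n>0$, the minimizer is unique and

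$$
\hat\theta_h-\theta_0=\frac{\langle Rg,Rm_0\rangle_n+2h^{-2}\langle Rg,\mathcal S_h\varepsilon-\varepsilon\rangle_n}{\langle Rg,Rg\rangle_n}. \tag{A.6}
$$

The denominator has a positive limit by (A.4), (A2) and (K). The first term of the numerator tends to zero by (A.4) and (1.1), and the second by (A.5) and (A5).

*Proof of (A.4).* For fixed $x\in I$ and $nh\to\infty$, we have

$$
\hat\mu_r-\int u^rK(u)f(x+hu)\,du\to0\quad\text{in probability}, \tag{A.7}
$$

where $f=0$ outside $I$. Indeed, the integral is the mean of $\hat\mu_r$. For any $L>0$, the part of $\hat\mu_r$ due to $\min(K,L)$ has variance $O(1/(nh))$. The rest has mean absolute value at most $\|f\|_\infty\int(K-L)_+$, which is small for large $L$.

Now condition on $X_1=x$, an interior point of $I$. The first observation contributes at most $K(0)/(nh)\to0$ to $\hat\mu_r$, so (A.7) gives $\hat\mu_r\to f(x)\mu_r$. In particular $D$ has a positive limit, and

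$$
\hat\kappa(x;h):=-\sum p_{jl}u_ju_l=\frac{\hat\mu_2^2-\hat\mu_1\hat\mu_3}{\hat\mu_0\hat\mu_2-\hat\mu_1^2}\to\kappa. \tag{A.8}
$$

By (A.2) and the continuity of $\eta''$, it follows that $R\eta(X_1)\to\kappa\eta''(X_1)$ in probability, and likewise for $\zeta$. These variables are bounded, by (A.3). Exchangeability and bounded convergence therefore give

$$
\mathrm E\big|\langle R\eta,R\zeta\rangle_n-\kappa^2\langle\eta'',\zeta''\rangle_n\big|\le \mathrm E\big|R\eta(X_1)R\zeta(X_1)-\kappa^2\eta''(X_1)\zeta''(X_1)\big|\to0 .
$$

The law of large numbers for $\langle\eta'',\zeta''\rangle_n$ completes the proof of (A.4).

*The design points lie in $I_h$.* Let $V(x)=\min_a\sum_jt_j(u_j-a)^2$, so that $D=\hat\mu_0V$ and $I_h=\{V>0\}$. By (A3), there are $\delta>0$ and four sets on which $K\ge\delta$, two in $[-1,0]$ and two in $[0,1]$, each of Lebesgue measure at least $\delta$ and at mutual distances at least $2\delta$. If $2h\le a_U-a_L$, then for each $i$, two of these sets $A$ satisfy $X_i+hA\subset I$.

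Given $X_i$, the number $N$ of other design points in such a set $X_i+hA$ is binomial with $n-1$ trials. Its mean is at least $2\gamma nh$, where $\gamma=\delta\min_If/4$. Hoeffding's inequality [7], $\mathrm P(N\le \mathrm EN-\lambda)\le e^{-2\lambda^2/(n-1)}$, shows that all $2n$ counts exceed $\gamma nh$, except with probability at most $2n\exp(-2\gamma^2nh^2)$. This tends to zero by (A5). Every real $a$ is at distance at least $\delta$ from one of the two sets. Hence, with $v=\gamma\delta^3$, the event

$$
E_n=\{V(X_i)\ge v\text{ for all }i\}
$$

has probability tending to one.

*Proof of (A.5).* For $x\in I_h$, formula (A.1) gives $|s_j|\le2t_j\hat\mu_0/D=2t_j/V$. By the Cauchy–Schwarz inequality, it also gives

$$
s_j^2\le\frac{t_j}{D^2}\Big(\sum_lt_lu_l^2\Big)\Big(t_j\sum_lt_l(u_l-u_j)^2\Big)\le\frac{t_j\hat\mu_0D}{D^2}=\frac{t_j}{V}.
$$

Write $s_{ij}$ and $t_{ij}$ for $s_j$ and $t_j$ at $x=X_i$. On $E_n$, the two bounds yield

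$$
\Big(\sum_i|s_{ij}|\Big)^2\le\frac1v\sum_it_{ij}+\frac4{v^2}\sum_{i\ne k}t_{ij}t_{kj}. \tag{A.9}
$$

Given $X_j$, the variables $t_{1j},\dots,t_{nj}$ are independent, and their means sum to at most $\|f\|_\infty+K(0)/(nh)$. So the right side of (A.9) has expectation bounded uniformly in $j$ and $n$.

Finally, on $E_n$ the left side of (A.5) equals $n^{-1}\sum_ja_j\varepsilon_j$, where $a_j=\sum_is_{ij}R\eta(X_i)-R\eta(X_j)$. The $a_j$ and $E_n$ depend only on the design, and $|a_j|\le\|\eta''\|_\infty(1+\sum_i|s_{ij}|)$ by (A.3). Conditioning on the design and using (A.9), we get

$$
\mathrm E\Big[1_{E_n}\Big(n^{-1}\sum_ja_j\varepsilon_j\Big)^2\Big]\le n^{-2}\|\sigma^2\|_\infty\sum_j\mathrm E\big[1_{E_n}a_j^2\big]=O(n^{-1}).
$$

Since $\mathrm P(E_n)\to1$, this proves (A.5) and the proposition. □

### A.3. Proof of Proposition 3

Let $X$ be uniform on $[0,1]$, $\varepsilon=0$ and $g(x)=x^2$. Choose $m\in C^2[0,1]$ with $m''$ nonnegative, not identically zero, and vanishing outside $[1/3,2/3]$. Then $\theta_0>0$, and $R_hg=2\hat\kappa(\cdot\,;h)$ by (A.2). By (A.6), $\hat\theta_h=\langle Rg,Rm\rangle_n/\langle Rg,Rg\rangle_n$.

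First keep $h\le1/6$ fixed. The counting argument in Appendix A.2 still gives $\mathrm P(E_n)\to1$. Let $\kappa_h(x)$ be the ratio in (A.8) with each $\hat\mu_r$ replaced by the integral in (A.7). This function is continuous on $[0,1]$, and it equals $\kappa=0$ on $[h,1-h]$. Its value at zero is

$$
\kappa_+=\frac{\nu_2^2-\nu_1\nu_3}{\nu_0\nu_2-\nu_1^2},\qquad \nu_r=\int_0^1u^rK(u)\,du,
$$

which is negative by the strict Cauchy–Schwarz inequality.

As in the proof of (A.4), $\mathrm E|Rg(X_1)-2\kappa_h(X_1)|\to0$. Hence $\langle Rg,Rg\rangle_n\to4\int_0^1\kappa_h^2>0$. Also $\langle Rg,Rm\rangle_n\to0$, because $\kappa_h$ vanishes on $[h,1-h]$, while $Rm$ is bounded and, by (A.2), vanishes outside that interval.

Thus $\hat\theta_h\to0$ in probability for each fixed $h\le1/6$. By a diagonal argument, the same is true along a sequence $h\to0$ that decreases slowly enough to satisfy (A5). For $b$ as in (A4), (A.7) gives $\hat\kappa(0;b)\to\kappa_+$. Therefore

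$$
b^{-2}\rho(0)=-(\hat\theta_h-\theta_0)\,\hat\kappa(0;b)\to\theta_0\kappa_+\ne0
$$

in probability. □

### A.4. Proof of Proposition 4

Here $\rho=-\frac12b^2R_b\eta$ with $\eta=g(\hat\theta,\cdot)-g(\theta_0,\cdot)$. The bound (A.3) is deterministic, so it applies to this random $\eta$ and gives

$$
|\rho|\le\tfrac12b^2\,\|g''(\hat\theta,\cdot)-g''(\theta_0,\cdot)\|_\infty\quad\text{on }I_b .
$$

The norm tends to zero in probability, because $g''$ is jointly continuous and $I$ is compact. □
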